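# Elliptical Dithers and Instability in Multivariable Extremum Seeking Control under Gradient Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which dithers keep multivariable extremum seeking control stable when the gradient estimate is multiplied by a non-diagonal gain and then saturated channel by channel. The test case is a quadratic map with $n\ge2$ inputs, Hessian $H>0$, the Newton gain $-H^{-1}$, and a fast dither. Among dithers with linear demodulation, the error admits, for every $H$, a bound independent of the optimal value and the saturation levels if and only if the dither is elliptically distributed. For symmetric dithers of this class and $n\ge3$, the same condition decides whether the average loop with a washout filter is free of arbitrarily distant equilibria. For $n\ge3$, every real-analytic periodic dither with linear demodulation loses the uniform bound for some Hessian of condition number below 10. For the classical equal-amplitude sinusoids without washout, and a positive optimal value, the loop diverges at all small amplitudes and high frequencies for an open set of Hessians. For the frequency ratio 1:7, condition numbers below 1.33 suffice. This contradicts a recent convergence theorem, and a valid design condition for polytopic Hessians is provided.

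*Key words:* Extremum seeking control; Gradient saturation; Dither design; Multivariable systems; Elliptical distributions.

## 1 Introduction

Extremum seeking control (ESC) locates the optimizer of an unknown map by perturbing its input with a probing signal and correlating its output with a demodulation signal [3,4]. Actuator limits have been handled by saturating the input of the map [5], and update rates have been bounded by placing the output inside the argument of a sinusoid [6]. A Newton-based version of the latter scheme was recently analyzed, locally and under weak Hessian coupling [7].

Silva, Coutinho, Oliveira, Krstić and Tarbouriech [1], extending [2], bound the update rate more directly. They multiply the gradient estimate by a non-diagonal gain, designed through linear matrix inequalities (LMIs), and saturate each channel of the product. They retain the usual sinusoidal dithers. Without saturation, the average dynamics on a quadratic map depend on only a few moments of the dither. A saturation makes them depend on its whole distribution. This dependence is absent from [1,2], where the average is taken inside the saturation. It is therefore natural to ask which dithers are suitable for this loop.

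Related effects are known in signal processing. Bussgang [8] showed that a static nonlinearity only rescales correlations of Gaussian signals, and Nuttall [9] identified the underlying separability property. Eaton [10] characterized spherical distributions by a corresponding condition on conditional means. Sethares et al. [11] showed that replacing the regressor of the LMS algorithm by its sign can cause instability for some inputs. In derivative-free optimization, spherical perturbations [12] and rationally independent frequencies [13] serve to produce the gradient of a smoothed objective; see [13] also for circular and spherical dithers in ESC. To our knowledge, the dithers suitable for saturated ESC have not been characterized.

This paper gives such a characterization for linear demodulation. A reflection argument first shows that elliptical dithers yield semiglobal practical stability under a diagonal dominance condition, with a residual set independent of the optimal value and the saturation levels (Theorem 1). No other dither in the class has such a uniform bound for all Newton gains (Theorem 2). For symmetric dithers and at least three inputs, a washout filter does not remove the obstruction (Theorem 3). Finally, ill-conditioning is not its cause. With at least three inputs, every analytic periodic dither in the class fails at a condition number below 10, whatever its number of harmonics (Theorem 4). For the sinusoids of [1] with equal amplitudes, we construct divergent solutions of the non-averaged loop (Theorem 5), so [1, Theorem 2] does not hold as stated. The input saturation scheme of [1] is not considered here.

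**Notation.** Throughout, $n\ge2$. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$, the coordinate vectors are $e_\ell$, and $r_+=\max(r,0)$. For $H>0$, $\operatorname{cond}H=\lambda_{\max}(H)/\lambda_{\min}(H)$. We write $\sigma_c(r)=\operatorname{sign}(r)\min(|r|,c)$. Functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ are viewed as random variables under the uniform measure, with mean $\langle\cdot\rangle$. Such a variable $z$ is *symmetric* if $z$ and $-z$ have the same distribution.

## 2 Extremum Seeking Control with Reflection-Invariant Dithers

Consider the static map

$$Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*). \tag{1}$$

Its input is $\theta=\hat\theta+S$, where $S$ is the probing signal, and the gradient estimate is $MQ(\theta)$, where $M$ is the demodulation signal. In the loop of [1, Section 3], the error $x=\hat\theta-\theta^*$ obeys

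$$\dot x=\operatorname{sat}\big(KM\,Q(\theta^*+x+S)\big),\qquad \operatorname{sat}(v)_\ell=\sigma_{\bar u_\ell}(v_\ell), \tag{2}$$

with gain $K\in\mathbb R^{n\times n}$ and saturation levels $\bar u\in(0,\infty)^n$.

### 2.1 Probing and Demodulation Signals

**Assumption 1.** The functions $S,M:\mathbb T^d\to\mathbb R^n$ are continuous, are $C^1$ on an open set of full measure, and satisfy $\langle M\rangle=0$ and $\langle MS^\top\rangle=I$. In (2) they are evaluated at the phase $\phi=\omega t\varpi$, where $\omega>0$ and $\varpi\in\mathbb R^d$ has rationally independent entries.

A pair $(S,M)$ satisfying Assumption 1 is called a *dither*. It is periodic when $d=1$. The matrix $\Sigma=\langle SS^\top\rangle$ is positive definite. The dither has *linear demodulation* if $M=\Sigma^{-1}S$. The dithers of [1] have this property. With equal amplitudes they read

$$S=a\,s(\tau),\qquad M=\frac2a\,s(\tau),\qquad s_i(\tau)=\sin(\nu_i\tau),\qquad \tau=\omega t, \tag{3}$$

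where $\nu_1,\dots,\nu_n$ are distinct positive integers with greatest common divisor one.

A dither is *elliptical* if it has linear demodulation and the distribution of $\Sigma^{-1/2}S$ is invariant under all orthogonal matrices. To construct one, let $G_j$ be the distribution function of the density proportional to $(1-r^2)^{(j-2)/2}$ on $[-1,1]$. For $\phi\in[-\pi,\pi]^{n-1}$, set

$$u^{(2)}=(\cos\phi_1,\sin\phi_1),\qquad u^{(j+1)}=\Big(\sqrt{1-r_j^2}\,u^{(j)},\,r_j\Big),\qquad r_j=G_j^{-1}(|\phi_j|/\pi). \tag{4}$$

By induction, $u^{(n)}$ is uniform on the unit sphere. Thus $S=au^{(n)}$, $M=(n/a)u^{(n)}$ is elliptical, with $d=n-1$.

### 2.2 Average Closed-Loop System

The average of (2) is

$$\dot x_{\rm av}=f(x_{\rm av}),\qquad f(x)=\big\langle\operatorname{sat}\big(KM\,Q(\theta^*+x+S)\big)\big\rangle . \tag{5}$$

Its solutions approximate those of (2) on finite intervals as $\omega\to\infty$ (Appendix A). The model used in [1] is instead $\dot x=\operatorname{sat}(KHx)$. For the Newton gain $K=-H^{-1}$, that model is $\dot x=-\operatorname{sat}(x)$, which suggests that every dither has the following weak property.

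**Definition 1.** A dither *tolerates saturation for* $H>0$ if there is $R<\infty$ such that, for every $Q^*\in\mathbb R$ and every $\bar u$, the following holds for arbitrarily large values of $\omega$: all solutions of (1)–(2) with $K=-H^{-1}$ and $\|x(0)\|_\infty\le1$ satisfy $\|x(t)\|_\infty\le R$ for $t\ge0$.

### 2.3 Reshaping the Saturated Gradient Estimate

For $k\ne0$, define the reflection

$$\mathcal R_k=I-\frac{2kk^\top\Sigma^{-1}}{k^\top\Sigma^{-1}k}.$$

Let $K$ have nonzero rows. A dither with linear demodulation is *compatible with* $K$ if $\mathcal R_kS$ has the same distribution as $S$ for every row $k^\top$ of $K$. An elliptical dither is compatible with every such gain, because $\Sigma^{-1/2}\mathcal R_k\Sigma^{1/2}$ is orthogonal. Let $\mathcal S$ be the convex hull of the range of $S$.

**Lemma 1.** *Let the dither be compatible with $K$, and let $Q$ be any $C^1$ map. For every $x$ and $\ell$, there are $D_\ell\in(0,1]$ and $\xi^\ell\in\mathcal S$ such that*

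$$f_\ell(x)=D_\ell\,\big(K\nabla Q(\theta^*+x+\xi^\ell)\big)_\ell . \tag{6}$$

*The factors $D_\ell$ are bounded away from zero when $x$ ranges over a bounded set.*

**PROOF.** Let $k^\top$ be the $\ell$-th row of $K$. Put $z=k^\top M$, $\gamma=k^\top\Sigma^{-1}k=\langle z^2\rangle$, and $\tilde S=\mathcal R_kS=S-2zk/\gamma$. Write $y=Q(\theta^*+x+S)$ and $\tilde y=Q(\theta^*+x+\tilde S)$. The reflection changes $z$ into $-z$, so compatibility gives

$$2f_\ell(x)=\langle\sigma_{\bar u_\ell}(zy)-\sigma_{\bar u_\ell}(z\tilde y)\rangle=\langle\Lambda z(y-\tilde y)\rangle,$$

where

$$\Lambda=\int_0^1\mathbf 1\{|z(ry+(1-r)\tilde y)|<\bar u_\ell\}\,dr\in[0,1].$$

Since $S-\tilde S=2zk/\gamma$, it follows that

$$f_\ell(x)=\frac1\gamma\Big\langle\Lambda z^2\int_0^1k^\top\nabla Q\big(\theta^*+x+rS+(1-r)\tilde S\big)\,dr\Big\rangle .$$

The range of $S$ is the support of its distribution, so it contains $\tilde S$. The mean value theorem on the connected set $\mathcal S$ gives (6), with $D_\ell=\langle\Lambda z^2\rangle/\gamma$.

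For $x$ in a bounded set, let $\bar y>0$ bound $|y|$ and $|\tilde y|$. Then $\Lambda=1$ on the open set $\{0<|z|<\bar u_\ell/\bar y\}$. This set is nonempty, because $z$ is continuous, has zero mean and is not identically zero. This gives the lower bound. ∎

Thus, a saturation slows each channel and displaces the point at which the gradient is evaluated by at most the dither amplitude. It does not rotate the rows of the gain.

### 2.4 Stability Analysis

We use the polytopic description of [1], and allow the map to be non-quadratic.

**Assumption 2.** The map $Q$ is $C^2$, $\nabla Q(\theta^*)=0$, and $\nabla^2Q(\theta)\in\mathcal H=\operatorname{co}\{H_1,\dots,H_N\}$ for all $\theta$.

The design condition is that, for some $\eta>0$,

$$(KH_i)_{\ell\ell}+\sum_{j\ne\ell}|(KH_i)_{\ell j}|\le-\eta\qquad\text{for all } i,\ell . \tag{7}$$

Finding such a gain is a linear programming problem. Define

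$$\rho=\eta^{-1}\max_{i,\phi}\|KH_iS(\phi)\|_\infty,\qquad U(x)=(\|x\|_\infty-\rho)_+ .$$

**Theorem 1.** *Let Assumption 2 and (7) hold, and let the dither be compatible with $K$. For every $\bar u$ and $r\ge\rho$, there is $\alpha>0$ with the following property. For each $\delta\in(0,1]$ and all sufficiently large $\omega$, the solutions of (2) with $\|x(0)\|_\infty\le r$ satisfy*

$$\|x(t)\|_\infty\le e^{-\alpha t}U(x(0))+\rho+\delta,\qquad t\ge0. \tag{8}$$

**PROOF.** Integrating the Hessian along a segment gives $\nabla Q(\theta^*+x+\xi^\ell)=\bar H(x+\xi^\ell)$ for some $\bar H\in\mathcal H$. By convexity, (7) holds for $\bar H$, and $\|K\bar H\xi^\ell\|_\infty\le\eta\rho$. Hence, whenever $|x_\ell|=\|x\|_\infty>\rho$, Lemma 1 gives

$$\operatorname{sign}(x_\ell)f_\ell(x)\le-\eta D_\ell\,U(x).$$

Choose $\alpha>0$ with $\eta D_\ell\ge\alpha$ on $\|x\|_\infty\le r+1$ for all $\ell$. The comparison lemma shows that average solutions starting in this box satisfy $U(x_{\rm av}(t))\le e^{-\alpha t}U(x_{\rm av}(0))$.

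By Appendix A, for large $\omega$,

$$U(x(m+t))\le e^{-\alpha t}U(x(m))+\tfrac\delta2(1-e^{-\alpha}),\qquad 0\le t\le1,$$

whenever $\|x(m)\|_\infty\le r+1$. Induction over the integers $m$ gives $U(x(m))\le e^{-\alpha m}U(x(0))+\delta/2$, which keeps $x(m)$ in the box. Inequality (8) follows. ∎

The radius $\rho$ is proportional to the dither amplitude and independent of $Q(\theta^*)$ and $\bar u$. The rate $\alpha$ and the required frequency do depend on them.

## 3 Characterization of the Dithers that Tolerate Saturation

From now on, the map is (1) with $H>0$, and $K=-H^{-1}$, unless stated otherwise. We call $(p,h)=(H^{-1}e_\ell,He_\ell)$ a *Newton pair* of $H$. For $c>0$, define

$$F_c(p)=\big\langle z\,\mathbf 1\{|z|<c\}\,S\big\rangle,\qquad z=p^\top M .$$

A bounded variable $z$ with $\langle\sigma_c(z)\rangle=0$ for all $c>0$ is symmetric, since

$$\langle\sigma_c(z)\rangle=\int_0^c\big[\Pr(z>r)-\Pr(z<-r)\big]\,dr . \tag{9}$$

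### 3.1 Saturation of a Single Channel

**Lemma 2.** *If a dither tolerates saturation for $H$, then, for every Newton pair $(p,h)$ of $H$, the variable $p^\top M$ is symmetric and*

$$h^\top F_c(p)\ge0\qquad\text{for all } c>0 . \tag{10}$$

**PROOF.** By Appendix A, average solutions starting in the unit box remain in $\mathcal B=\{\|x\|_\infty\le R\}$ for all $Q^*$ and $\bar u$. Let $\ell$ be the index of the pair. Take $Q^*=q>0$ and $\bar u_\ell=cq$, and take the other levels large enough to be inactive on $\mathcal B$. By Assumption 1, $f_j(x)=-x_j-b_j$ for $j\ne\ell$, with constants $b_j$ independent of $q$.

Put $z=p^\top M$ and $w=\frac12(x+S)^\top H(x+S)$, so that $0\le w\le\bar w$ on $\mathcal B$ for some $\bar w$. The identity

$$\sigma_{cq}(z(q+w))=q\,\sigma_c(z)+zw\,\mathbf 1\{|z|<c\}$$

holds outside the set $\{cq/(q+\bar w)<|z|<c\}$. On that set the error is at most $c\bar w$, and its measure tends to zero as $q\to\infty$. Therefore, uniformly on $\mathcal B$,

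$$f_\ell(x)=-q\langle\sigma_c(z)\rangle-\langle zw\,\mathbf 1\{|z|<c\}\rangle+o(1).$$

If $\langle\sigma_c(z)\rangle\ne0$, all solutions leave $\mathcal B$ for large $q$. Thus $z$ is symmetric by (9), and $\langle z\mathbf 1\{|z|<c\}\rangle=0$. Expanding $w$ now gives

$$f_\ell(x)=-F_c(p)^\top Hx-b_\ell+o(1)$$

for a constant $b_\ell$.

So $f$ converges uniformly on $\mathcal B$ to an affine field, whose matrix has the eigenvector $e_\ell$ with eigenvalue $-h^\top F_c(p)$. By Grönwall's inequality, the solutions of this affine system starting at $0$ and at $e_\ell$ also remain in $\mathcal B$. Their difference is $e^{-t\,h^\top F_c(p)}e_\ell$, which proves (10). ∎

The next lemma supplies enough Newton pairs to exploit (10).

**Lemma 3.**

*(a) If $p^\top h=1$, $p_\ell>0$ and $p_\ell h_\ell>1$, there is $P(p,h)>0$, depending continuously on $(p,h)$, with $Pe_\ell=p$ and $Ph=e_\ell$. Thus $(p,h)$ is a Newton pair of $P^{-1}$.*

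*(b) If $p$ has no zero entry and $0\ne v\perp p$, then, for one choice of sign, $\pm(p,\ p/|p|^2+tv)$ is a Newton pair for all large $t$.*

*(c) Let the unit vector $p$ make an angle $\vartheta\in(0,\pi/2)$ with $e_\ell$. There is $h\in\operatorname{span}\{e_\ell,p\}$, not parallel to $p$, that satisfies the hypotheses of (a) and gives*

$$\operatorname{cond}P(p,h)=\frac{1+\sin\vartheta}{1-\sin\vartheta}.$$

**PROOF.** (a) Put $A_1=[e_\ell\ \ h]$ and $A_2=[p\ \ e_\ell]$. Then

$$A_1^\top A_2=\begin{bmatrix}p_\ell&1\\1&h_\ell\end{bmatrix}>0 .$$

Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A_1)^\perp$, and set $P=A_2(A_1^\top A_2)^{-1}A_2^\top+\Pi\ge0$. Then $PA_1=A_2$. If $x^\top Px=0$, then $x\in\operatorname{range}A_1$ and $A_2^\top x=0$, so $x=0$.

(b) The numbers $p_jv_j$ sum to zero and are not all zero, so $p_\ell v_\ell>0$ for some $\ell$. Choose the sign that makes $p_\ell$ positive and apply (a).

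(c) Use orthonormal coordinates in the plane such that $e_\ell=(1,0)$ and $p=(\cos\vartheta,\sin\vartheta)$. Put $g=(1+\sin^2\vartheta)/\cos\vartheta$ and $h=(g,-\sin\vartheta)$. Then $P(p,h)$ is the identity on the orthogonal complement, and on the plane it is

$$\begin{bmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&g\end{bmatrix}.$$

The eigenvalues $(1\pm\sin\vartheta)/\cos\vartheta$ lie on opposite sides of one. ∎

### 3.2 Necessity of Elliptical Symmetry

**Theorem 2.** *A dither with linear demodulation tolerates saturation for every $H>0$ if and only if it is elliptical.*

**PROOF.** Sufficiency follows from Theorem 1 with $\mathcal H=\{H\}$ and $\eta=1$.

For necessity, let $p$ have no zero entry, put $z=p^\top M$, and let $0\ne v\perp p$. Since $F_c$ is odd, Lemmas 2 and 3(b) show that $z$ is symmetric and that $(p/|p|^2+tv)^\top F_c(p)\ge0$ for large $t$. Hence $v^\top F_c(p)\ge0$. The same holds for $-v$, so

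$$\langle (v^\top S)\,z\,\mathbf 1\{|z|<c\}\rangle=0\qquad\text{for all } c>0 .$$

For $\psi(r)=(\sin r)/r$ and $c_0>\max|z|$, we have

$$\psi(z)=\psi(c_0)-\int_0^{c_0}\psi'(c)\mathbf 1\{|z|<c\}\,dc .$$

Therefore $\langle (v^\top S)\sin z\rangle=0$. By continuity in $p$,

$$\langle S\sin(p^\top M)\rangle\ \text{ is a multiple of } p\ \text{ for every } p\ne0. \tag{11}$$

Linear demodulation has not been used so far.

The last step is the characteristic function argument underlying Eaton's theorem [10]. By the symmetry just proved, the characteristic function of $M$ is $\chi(p)=\langle\cos(p^\top M)\rangle$. With $M=\Sigma^{-1}S$, (11) says that $\nabla\chi(p)$ is a multiple of $\Sigma^{-1}p$. Thus $\chi$ is constant on each of the connected ellipsoids $p^\top\Sigma^{-1}p=\text{const}$. The vector $\Sigma^{1/2}M=\Sigma^{-1/2}S$ therefore has a radial characteristic function, so its distribution is orthogonally invariant. ∎

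Changing the demodulation signal does not rescue periodic dithers when $n\ge3$.

**Corollary 1.** *A dither satisfying Assumption 1, with any demodulation, that tolerates saturation for every $H>0$ has $d\ge n-1$. The dither (4) attains this bound.*

**PROOF.** Define a compactly supported vector measure $\mu$ on $\mathbb R^n$ by

$$\int\varphi\,d\mu=\tfrac12\big\langle S\,(\varphi(M)-\varphi(-M))\big\rangle .$$

It is nonzero because $\langle MS^\top\rangle=I$. By (11), its Fourier transform satisfies $p_i\hat\mu_j=p_j\hat\mu_i$. So $\mu$ is curl-free, and is the gradient of a function of locally bounded variation. Such a gradient gives no mass to sets of zero $(n-1)$-dimensional Hausdorff measure [14, Lemma 3.76]. By Assumption 1, $\mu$ is concentrated on two $C^1$ images of an open subset of $\mathbb T^d$. Hence $d\ge n-1$. The last claim follows from Theorem 2. ∎

### 3.3 Loops with a Washout Filter

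Lemma 2 relies on a large offset $Q^*$, which a washout filter would remove. With such a filter, of state $\zeta$ and bandwidth $\omega_h>0$, the average system is

$$\dot x=\big\langle\operatorname{sat}\big(KM\,[Q(\theta^*+x+S)-\zeta]\big)\big\rangle,\qquad \dot\zeta=\omega_h\big(\langle Q(\theta^*+x+S)\rangle-\zeta\big). \tag{12}$$

**Theorem 3.** *Let $n\ge3$, and let the dither have linear demodulation and symmetric $S$. The dither is elliptical if and only if, for every $H>0$, the $x$-components of the equilibria of (12) with $K=-H^{-1}$ are bounded uniformly in $\bar u$.*

**PROOF.** For an elliptical dither, Lemma 1 applied to $Q-\zeta$ shows that every equilibrium satisfies $|x_\ell|\le\max|S_\ell|$.

Conversely, assume the uniform bound and put

$$\Phi_c(p,h)=\big\langle\sigma_c\big((p^\top M)(h^\top S)\big)\big\rangle .$$

Suppose that $\Phi_c(p,h)<0$ for a Newton pair with index $\ell$. Take $\bar u_\ell=\lambda c$, $x=\lambda re_\ell$ with $0\le r\le1$, and $\zeta=\langle Q(\theta^*+x+S)\rangle$. Choose the other levels to be inactive at these points. Then $\dot\zeta=0$, and $\dot x_j=0$ for $j\ne\ell$, because the third moments of $S$ vanish. Since $Q-\zeta=\lambda r\,h^\top S+O(1)$,

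$$\dot x_\ell/\lambda\to-\Phi_c(p,rh)\qquad\text{as }\lambda\to\infty .$$

The limit equals $-r_0$ at a small fixed $r=r_0>0$, and is positive at $r=1$. So there is an equilibrium with $|x|\ge\lambda r_0$ for every large $\lambda$, a contradiction.

Thus $\Phi_c\ge0$ on Newton pairs for all $c$. Since $\Phi_{tc}(p,th)=t\Phi_c(p,h)$ for $t>0$, Lemma 3(b) and continuity give $\Phi_c(p,v)\ge0$ whenever $v\perp p$. Replacing $v$ by $-v$ gives equality. By (9), $(p^\top M)(v^\top S)$ is symmetric. In terms of $Z=\Sigma^{-1/2}S$, this implies

$$\langle(u^\top Z)^m(w^\top Z)^m\rangle=0\qquad\text{for all } u\perp w \text{ and odd } m. \tag{13}$$

Fix an odd $m$. Let $\mathcal N$ be the space of complex homogeneous polynomials $T$ of degree $2m$ such that the coefficient of $t^m$ in $T(u+tw)$ vanishes for all real orthonormal $u,w$. By (13), it contains $T_m(\xi)=\langle(\xi^\top Z)^{2m}\rangle$.

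The homogeneous polynomials of degree $2m$ are the direct sum of the spaces $|\xi|^{2m-2j}\mathcal Y_{2j}$, $0\le j\le m$, where $\mathcal Y_{2j}$ consists of the homogeneous harmonic polynomials of degree $2j$. These are pairwise inequivalent irreducible representations of the orthogonal group. As $\mathcal N$ is invariant under that group, it is a sum of some of them.

Take $T=|\xi|^{2m-2j}(\xi_1+i\xi_2)^{2j}$, $u=(e_1+e_3)/\sqrt2$ and $w=(e_1-e_3)/\sqrt2$. Then

$$T(u+tw)=2^{-j}(1+t^2)^{m-j}(1+t)^{2j},$$

whose coefficient of $t^m$ is positive if $j\ge1$. Only $j=0$ can therefore occur in $\mathcal N$, and $T_m$ is radial.

For a unit vector $\xi$, put $W=(\xi^\top Z)^4$. We have shown that $\langle W^{1/2}W^k\rangle$ is independent of $\xi$ for all integers $k\ge0$. By the Weierstrass theorem, these numbers determine the distribution of $W$ on $(0,\infty)$, and hence entirely. Since $\xi^\top Z$ is symmetric, its distribution is independent of $\xi$. Thus $Z$ has a radial characteristic function. ∎

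## 4 Periodic Dithers and Well-Conditioned Hessians

We return to the loop (2). The Hessians in Lemma 3(b) are badly conditioned. One might therefore hope to cover any given range of condition numbers with a periodic dither that approximates a sphere closely enough. For analytic dithers with linear demodulation and $n\ge3$, this is impossible. In this section, primes denote derivatives with respect to the phase $\tau$.

### 4.1 Analytic Dithers

**Lemma 4.** *Let $g:\mathbb T\to\mathbb R^n$ be real-analytic, and suppose that its orthogonal projection $g_E$ onto a subspace $E$ is not identically zero. For almost every $p\in E$, the function $p^\top g$ vanishes to the same order as $g_E$ at each zero of $g_E$, and all its other zeros are simple.*

**PROOF.** At each of the finitely many zeros of $g_E$, the first assertion fails only on a hyperplane of $E$. Away from them, $(\tau,p)\mapsto p^\top g(\tau)$ has nonzero derivative in $p$. The second assertion follows from the parametric form of Sard's theorem. ∎

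**Theorem 4.** *Let $n\ge3$, and let the dither be periodic and real-analytic, with linear demodulation. For every*

$$\kappa>\frac{\sqrt n+\sqrt2}{\sqrt n-\sqrt2},$$

*there is $H>0$ with $\operatorname{cond}H<\kappa$ for which the dither does not tolerate saturation.*

The right-hand side is at most $5+2\sqrt6<10$ and tends to one as $n\to\infty$.

**PROOF.** If $M$ has zeros, let $j$ be their largest order, attained at $\tau_0$, and put $E=M^{(j)}(\tau_0)^\perp$. Otherwise, put $j=1$, choose $\tau_0$ at which no entry of $M$ vanishes, and put $E=\{M(\tau_0),M'(\tau_0)\}^\perp$. In both cases, $p^\top M$ vanishes to order at least $j+1$ at $\tau_0$ for every $p\in E$.

We have $\sum_\ell\operatorname{dist}(e_\ell,E)^2=\operatorname{codim}E\le2$. So some unit vector $p^0\in E$ makes an angle $\vartheta<\pi/2$ with some $e_\ell$, where $\sin^2\vartheta\le2/n$. We can arrange $\vartheta>0$, since $\dim E\ge2$ in the first case and $e_\ell\notin E$ in the second. Let $h^0$ be given by Lemma 3(c).

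Suppose that the dither tolerates saturation whenever $\operatorname{cond}H<\kappa$. Apply Lemmas 2 and 3(a) to $(p,h/p^\top h)$. Then $h^\top F_c(p)\ge0$ for all $c>0$ and all $(p,h)$ in a neighborhood of $(p^0,h^0)$. Consider

$$L_c(p)=\big\langle(c^2-(p^\top M)^2)_+\big\rangle .$$

For $p\ne0$, the level sets of $p^\top M$ are finite. Hence $L_c$ is $C^1$ there, with $\nabla L_c=-2\Sigma^{-1}F_c$. It follows that $(\Sigma h)^\top\nabla L_c(p)\le0$ in the above neighborhood. For a fixed small $t>0$ and all $h$ near $h^0$, we obtain

$$L_c(p^0)\le L_c(p^0-t\Sigma h)\qquad\text{for all } c>0 . \tag{14}$$

The points $p^0-t\Sigma h$ fill an open set. By Lemma 4, we can choose $h$ so that all zeros of $(p^0-t\Sigma h)^\top M$ have order at most $j$. The right-hand side of (14) is then $O(c^{2+1/j})$ as $c\to0$. The left-hand side is at least $\frac34c^2\Pr(|(p^0)^\top M|<c/2)$, which is bounded below by a positive multiple of $c^{2+1/(j+1)}$. This contradicts (14) for small $c$. ∎

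### 4.2 Sinusoidal Dithers at Small Amplitudes

For the dither (3), instability occurs with $Q^*$ and $\bar u$ fixed, in the usual regime of small $a$ and large $\omega$. Each channel is then saturated except near the zeros of a function $z=p^\top s$. When these zeros are all simple, define

$$B(p)=\sum_{\tau\in\mathbb T:\,z(\tau)=0}\frac{s'z'-s\,z''}{|z'|^3}(\tau). \tag{15}$$

For a Lipschitz function $Y$, let $\|Y\|$ be the sum of its supremum norm and its Lipschitz constant.

**Lemma 5.** *Let $z=p^\top s$ have only simple zeros, and let $I$ be an interval of length $2\pi$ whose endpoints are not zeros. Let $Y=b^\top s+Y_2$ on $I$. For sufficiently small $c$, $|b|$ and $\|Y_2\|$,*

$$\int_I\sigma_c\big(z(1+Y)\big)\,d\tau=\tfrac23c^3\Big[B(p)^\top b+O\big(c|b|+|b|^2+\|Y_2\|\big)\Big].$$

**PROOF.** Since $z$ is odd and periodic, $\int_I\sigma_c(z)\,d\tau=0$. The integral therefore equals

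$$\int_0^1\int_{\{|z(1+\lambda Y)|<c\}}zY\,d\tau\,d\lambda .$$

The inner domain lies near the zeros of $z$. Near each zero, use $r=z(\tau)$ as a coordinate. The function $r(1+\lambda Y)$ is increasing, so the domain is an interval $(r_1,r_2)$, with

$$r_1=-\frac{c}{1+\lambda Y(r_1)},\qquad r_2=\frac{c}{1+\lambda Y(r_2)} .$$

Consequently, $r_2^2-r_1^2=O(c^3\|Y\|)$ and $r_2^3-r_1^3=2c^3(1+O(\|Y\|))$.

The contribution of this zero is $\int_{r_1}^{r_2}r\psi(r)\,dr$, where $\psi=Y/|z'|$. Let $\psi_1$ be the inner product of $b$ with the corresponding term of (15). Differentiating $b^\top s/|z'|$ with respect to $r$ gives

$$\psi(r)=\psi(0)+\psi_1r+O\big(|b|r^2+\|Y_2\||r|\big),\qquad \psi(0)=O(\|Y\|).$$

The contribution is thus $\frac23c^3\big[\psi_1+O(\|Y\|^2+|b|\|Y\|+c|b|+\|Y_2\|)\big]$. Summing over the zeros and integrating in $\lambda$ proves the claim. ∎

Write $p^\ell=H^{-1}e_\ell$ and $h^\ell=He_\ell$. Call $H$ *regular* if each $(p^\ell)^\top s$ has only simple zeros. For regular $H$, let $J$ be the matrix with rows $-\bar u_\ell^3B(p^\ell)^\top H$. Its trace is

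$$\operatorname{tr}J=-\sum_\ell\bar u_\ell^3\,B(p^\ell)^\top h^\ell .$$

**Lemma 6.** *Fix $\bar u$ and a number*

$$\kappa>\frac{|\nu|+\min_i\nu_i}{|\nu|-\min_i\nu_i}. \tag{16}$$

*There is a nonempty open set of regular matrices $H>0$ with $\operatorname{cond}H<\kappa$ and $\operatorname{tr}J>0$.*

**PROOF.** Relabel so that $\nu_1$ is the smallest frequency. Let $p$ be the normalized projection of $e_1$ onto $E=\nu^\perp$. Its angle with $e_1$ satisfies $\sin\vartheta=\nu_1/|\nu|$. Lemma 3(c) gives $P=H^{-1}$ with $\operatorname{cond}P<\kappa$ and $p^1=p\in E$. Moreover, $h^1$ lies in the plane spanned by $p$ and $\nu$ and is not parallel to $p$, so $\nu^\top h^1\ne0$.

At a multiple zero of the projection $s_E$, we have $s=\lambda\nu$ and $s'=\mu\nu$ for scalars $\lambda,\mu$. Then $\lambda^2\nu_i^2+\mu^2=1$ for all $i$, so $\lambda=0$ and $\mu=\pm1$. This happens only at $\tau=0$ and, if all $\nu_i$ are odd, at $\tau=\pi$. These zeros have order three, because $(\nu_i^3)_i$ is not parallel to $\nu$. The function $s$ itself has no multiple zero.

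On the space of symmetric matrices with $Pe_1\in E$, the map $P\mapsto Pe_1$ is onto $E$, and $P\mapsto Pe_\ell$ is onto $\mathbb R^n$ for $\ell\ge2$. Indeed, the constraint only determines $P_{11}$. By Lemma 4, after a small perturbation in this space, all zeros of all the $(p^\ell)^\top s$ are simple, except for the triple zeros of $(p^1)^\top s$ just described.

Now replace $P$ by $P+\delta e_1e_1^\top$ with small $\delta\ne0$, and put $\beta=\delta\nu_1$. Only the first column changes. Near $\tau=0$,

$$z=(p^1)^\top s=\tau\big(\beta+\gamma\tau^2+O(\tau^4+|\delta|\tau^2)\big),\qquad\gamma\ne0,$$

where the second factor is analytic in $(\tau^2,\delta)$. The zero $\tau=0$ contributes $\operatorname{sign}(\beta)\beta^{-2}\nu$ to (15).

If $\beta\gamma>0$, there is no other nearby zero. If $\beta\gamma<0$, there are two, with $\tau^2=-\beta/\gamma+O(\delta^2)$. At these,

$$z'=-2\beta+O(\delta^2),\qquad s'z'-sz''=4\beta\nu+O(\delta^2),$$

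so together they contribute $\operatorname{sign}(\beta)\beta^{-2}(\nu+O(\delta))$. If all $\nu_i$ are odd, then $s(\tau+\pi)=-s(\tau)$, and the zeros near $\pi$ repeat these contributions. All other contributions remain bounded.

Hence the new $H$ is regular, and

$$B(p^1)^\top h^1=\operatorname{sign}(\beta)\,\beta^{-2}\big(m\,\nu^\top h^1+o(1)\big),\qquad m\in\{1,2,4\}.$$

Letting $\delta\to0$ with sign opposite to that of $\nu^\top h^1$ gives $\operatorname{tr}J\to+\infty$. Regularity and the two strict inequalities are open conditions. ∎

### 4.3 Divergence of the Closed-Loop System

**Theorem 5.** *Consider (1)–(3) with $K=-H^{-1}$, and fix $Q^*>0$ and $\bar u$. Let $H>0$ be regular with $\operatorname{tr}J>0$. There are a nonempty open cone $\mathcal C$ and constants $a_0,C_0>0$ such that, if*

$$0<a\le a_0,\qquad \omega\ge a^{-2},\qquad x(0)\in\mathcal C,\qquad |x(0)|\ge C_0a,$$

*then $|x(t)|\to\infty$ as $t\to\infty$. For every $\kappa$ satisfying (16), this applies to a nonempty open set of Hessians with $\operatorname{cond}H<\kappa$.*

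**PROOF.** Choose $\tau_0\in(0,2\pi)$ at which none of the functions $z_\ell=(p^\ell)^\top s$ vanishes. Let $x^m$ be the state at phase $\tau_0+2\pi m$, and put $q_m=Q(\theta^*+x^m)$. During the following period, $x=x^m+r(\tau)$, where $\|r\|=O(1/\omega)=O(a^2)$ because the update rate is bounded. The output is $q_m(1+b^\top s+Y_2)$, with

$$b=\frac{aHx^m}{q_m},\qquad Y_2=\frac{r^\top Hx^m+\frac12(as+r)^\top H(as+r)}{q_m}.$$

Since $Q^*>0$, the ratio $(1+|x^m|)/q_m$ is bounded over all of $\mathbb R^n$. Therefore $|b|$, $\|Y_2\|$ and $c_\ell=a\bar u_\ell/(2q_m)$ are $O(a)$, and

$$c_\ell|b|+|b|^2+\|Y_2\|=O\big(a^2(1+|x^m|)/q_m\big),$$

uniformly in $x^m$. By (2),

$$x^{m+1}_\ell-x^m_\ell=-\frac{2q_m}{a\omega}\int\sigma_{c_\ell}\big(z_\ell(1+b^\top s+Y_2)\big)\,d\tau,$$

where the integral is over that period. Lemma 5 yields

$$x^{m+1}=x^m+\varepsilon_m(Jx^m+\Delta^m),\qquad \varepsilon_m=\frac{a^3}{6\omega q_m^3},\qquad |\Delta^m|\le Ca(1+|x^m|). \tag{17}$$

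As $\operatorname{tr}J>0$, there is $\lambda>0$ such that $J-\lambda I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. The inertia theorem [15] gives a symmetric matrix $X$, with a positive eigenvalue, such that

$$J^\top X+XJ\ge2\lambda X+I .$$

Put $V(x)=x^\top Xx$. If $V(x^m)\ge C_1a^2$ with $C_1$ large, and $a_0$ is small, then both $\varepsilon_m$ and $|\Delta^m|/|x^m|$ are as small as we wish. In that case (17) gives

$$V(x^{m+1})-V(x^m)\ge\tfrac12\varepsilon_m|x^m|^2 . \tag{18}$$

Let $\mathcal C=\{x:V(x)>\frac12\lambda_{\max}(X)|x|^2\}$. Since $|x^0-x(0)|=O(a^2)$, a sufficiently large $C_0$ ensures $V(x^0)\ge C_1a^2$. By induction, (18) holds for all $m$.

If $V(x^m)\to\infty$, then $|x^m|\to\infty$. Otherwise, (18) forces $|x^m|^2/q_m^3\to0$. As $|x^m|$ is bounded away from zero, this again forces $|x^m|\to\infty$. The bounded update rate extends the conclusion to all times. The last assertion is Lemma 6. ∎

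## 5 Examples

### 5.1 Example 1: Divergence with an LMI-Certified Gain

The right-hand side of (16) is below $1.33$ for $\nu=(1,7)$ and below $1.30$ for $\nu=(1,3,7)$. These are the frequency ratios used in the examples of [1].

The following instance is less well conditioned, but can be checked by hand. Take $\nu=(1,7)$, $\bar u_1=\bar u_2=1$, any $Q^*>0$, and

$$H=\begin{bmatrix}1&8\\8&65\end{bmatrix},\qquad K=-H^{-1}=-\begin{bmatrix}65&-8\\-8&1\end{bmatrix}.$$

Since $|\sin7\tau|\le7|\sin\tau|$, the functions $65\sin\tau-8\sin7\tau$ and $-8\sin\tau+\sin7\tau$ vanish only at $0$ and $\pi$. Their slopes at $0$ are $9$ and $-1$. Hence $B(p^1)=2\nu/81$ and $B(p^2)=-2\nu$. As $H\nu=(57,463)^\top$,

$$\operatorname{tr}J=926-\tfrac{114}{81}>0,$$

and Theorem 5 applies.

Every Newton gain satisfies the LMIs of [1, Lemma 4] for the polytope $\{H\}$. In the notation of that lemma, take $X=\xi I$, $Z=-\xi H^{-1}$, $W=2\xi I$, $Y=0$, $\widetilde\Upsilon=\upsilon I$, $\epsilon=1$ and $\eta=1/4$. By Schur complements, the LMIs reduce to

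$$\xi|p^\ell|^2\le2\bar u_\ell^2,\qquad 3\upsilon H^2<4\xi I .$$

These hold for small $\xi>0$ and then small $\upsilon>0$. Nevertheless, every neighborhood of the optimizer contains an initial condition whose solution diverges for all small $a$ and all $\omega\ge a^{-2}$. This contradicts [1, Theorem 2].

### 5.2 Example 2: Two Dithers that Guarantee Convergence

For $n=3$, construction (4) gives

$$S=a\Big(\sqrt{1-r^2}\cos\omega t,\ \sqrt{1-r^2}\sin\omega t,\ r\Big)^\top,\qquad M=\frac{3}{a^2}S,$$

where $r(t)$ is a triangular wave with range $[-1,1]$ and angular frequency $\sqrt2\,\omega$. Direct multiplication shows that the gain and the four vertices in [1, Example 2] satisfy (7) with $\eta=0.85$. With this dither, Theorem 1 applies to that design with $\rho<4.4a$, for every optimal value and all saturation levels.

If the dither may be redesigned for each gain, a periodic one suffices. Let $K$ be invertible. Divide $[0,2\pi]$ into $n$ equal intervals, put $v(\tau)=e_\ell\sin(n\tau)$ on the $\ell$-th interval, and set

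$$S=aK^\top v,\qquad M=\frac{2n}{a}K^{-1}v .$$

Then $\Sigma=a^2K^\top K/(2n)$ and $M=\Sigma^{-1}S$. The reflection associated with the $\ell$-th row of $K$ only changes the sign of $v_\ell$. Thus the dither is compatible with $K$, and Theorem 1 applies under Assumption 2 and (7). The obstructions in Sections 3 and 4 concern dithers fixed independently of the gain, as in [1].

## 6 Conclusion

Under gradient saturation, the stability of ESC with a non-diagonal gain depends on the distribution of the dither. With linear demodulation, the dithers that tolerate saturation for all Newton gains are exactly the elliptical ones. For symmetric dithers and $n\ge3$, the same condition is needed to exclude arbitrarily distant average equilibria when a washout filter is added. Without that filter, the classical sinusoids can cause divergence even for well-conditioned Hessians.

The condition number bounds in Theorems 4 and 5 are not claimed to be sharp, and (7) is only a sufficient design condition. A full characterization for general demodulation signals, beyond Corollary 1, remains open.

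## Appendix A. Averaging for Quasi-Periodic Lipschitz Systems

Let $g:\mathbb R^n\times\mathbb T^d\to\mathbb R^n$ be bounded, continuous, and locally Lipschitz in its first argument, uniformly in the second. Let $\varpi$ have rationally independent entries. Consider

$$\dot x=g(x,\omega t\varpi),\qquad \dot x_{\rm av}=\langle g(x_{\rm av},\cdot)\rangle .$$

For all $r,T,\delta>0$, there is $\omega^*$ with the following property. If $\omega\ge\omega^*$, $t_0\in\mathbb R$, and $x(t_0)=x_{\rm av}(t_0)$ has norm at most $r$, then

$$\|x(t)-x_{\rm av}(t)\|_\infty\le\delta\qquad\text{for } t_0\le t\le t_0+T .$$

This is the general averaging theorem [16, Theorem 4.3.6] combined with the Kronecker–Weyl theorem. For uniformity in $t_0$, see [13, Theorem 2 and Corollary 1].
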